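# THE EXCHANGE RATE BETWEEN HEADS AND READOUT DEGREE IN SINGLE-LAYER ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention layer with a polynomial threshold readout has two resources: its number of heads $H$ and its readout degree $D$. On symmetric Boolean functions, only the product $DH$ matters. We determine how the two resources trade on arbitrary Boolean functions, for layers with positional embeddings and unrestricted dimension and precision. We prove that $K$ heads with a degree-$E$ readout can replace $H$ heads with a degree-$D$ readout, at every input length, if and only if
$$E\ \ge\ D\cdot\max\{1,\ H-K+1\}.$$
In the worst case, each head removed therefore costs exactly $D$ degrees, and no fixed number of heads saves a single degree. Every failure of inclusion has an explicit witness whose input length is polynomial in $D$, $H$ and $K$. In particular, the sign of a sum of $T$ fractions, in a redundant binary encoding, has threshold degree $T$ and is computable if and only if $D+H\ge T+1$. The main tool is a lifting theorem showing that $K$ softmax denominators with arbitrary real weights give no help along some subspace of codimension at most $K$ in the space of encoded numbers.

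## 1 INTRODUCTION

The power of an attention layer depends both on its heads and on the predictor that reads their output. Anonymous (2027) and Hsu & Xu (2026) measure the predictor by its degree as a polynomial threshold function. They show that a symmetric function of threshold degree $T$ is computable with $H$ heads and degree $D$ precisely when $DH\ge T$. On such targets, doubling the degree compensates for losing half of the heads, and conversely.

Anonymous (2027) also shows that the classes $\mathcal F_{D,H}$ of computable functions grow strictly with $H$, and shows by counting that the product law fails for some non-symmetric targets. These results do not determine how much degree is needed to replace a head. We ask: for which pairs $(D,H)$ and $(E,K)$ is $\mathcal F_{D,H}$ contained in $\mathcal F_{E,K}$? The answer depends on the difference $H-K$, where the product law would predict the ratio $H/K$.

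### 1.1 Our Contributions

**The complete inclusion order.** The inclusion $\mathcal F_{D,H}\subseteq\mathcal F_{E,K}$ holds at all input lengths if and only if $E\ge D\max\{1,H-K+1\}$ (Theorem 1). This is true for joint embeddings and for additive embeddings, with dimension and precision unrestricted. For example, reducing a layer with a linear readout from 100 heads to 50 requires degree 2 on symmetric targets, and degree exactly 51 in the worst case.

**An additive head–degree law.** For every $D$ and $H$ we give one explicit function, on polynomially many bits, whose least readout degree with $K$ heads is $D(H-K+1)$ for every $K\le H$ (Theorem 3). At $D=1$ it is the sign of a sum of fractions, with each numerator and denominator presented as a sum of binary numbers. For this function, the sum of degree and head count determines computability (Corollary 5.2).

**A hierarchy in the readout degree.** For $D\ge2$, an explicit $n$-bit function needs one head at degree $D$ and $\Omega(n/(D^2\log n))$ heads at degree $D-1$ (Theorem 4). This gives an explicit function of threshold degree $DH$ outside $\mathcal F_{D,H}$ for all $D\ge1$ and $H\ge2$, which Anonymous (2027) left open. Viswanathan et al. (2026) had found one for $(D,H)=(1,2)$ with additive embeddings.

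### 1.2 Our Techniques

The simulation is short: we clear only the denominators of the heads being removed. The work lies in showing that nothing better is possible.

The denominators of $K$ heads are affine forms. If the inputs were real numbers, these forms would all be constant along a subspace of codimension at most $K$. Along that subspace, a degree-$E$ readout would be an ordinary polynomial of degree $E$. We show that, whichever subspace arises, our target contains a parity of $D(H-K+1)$ steps taken along it.

On the Boolean cube this argument has an obstacle. The denominators weight individual bits by arbitrary reals, so a single denominator can take $2^n$ distinct values and is then constant on no two inputs. We replace pairs of inputs by pairs of *distributions* under which the denominators have equal low-order moments. First, on our encoding, the denominators are linear functions of the encoded numbers up to errors generated by moves that barely change those numbers, such as carries. Second, an absorption lemma shows that randomizing polynomially many such moves hides the errors exactly. Together these give the lifting theorem (Theorem 2).

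## 2 MODEL AND PRELIMINARIES

**Attention layer.** We use the model of Anonymous (2027). On input $x\in\{0,1\}^n$, a layer of $H$ heads outputs
$$z(x)=\sum_{h=1}^H\frac{\sum_i\omega_h(x_i,i)\,v_h(x_i,i)}{\sum_i\omega_h(x_i,i)},$$
with attention weights $\omega_h>0$ and value vectors $v_h$ of any dimension. It *computes* $f:\{0,1\}^n\to\{-1,1\}$ with a degree-$D$ readout if $f(x)g(z(x))>0$ for all $x$, for some polynomial $g$ of degree at most $D$.

**Embedding classes.** A *joint* embedding leaves $\omega_h$ and $v_h$ unconstrained. In an *additive* embedding, each of $\log\omega_h$ and $v_h$ is a function of the symbol plus a function of the position. We write $\mathcal F_{D,H}$ and $\mathcal F^{\rm add}_{D,H}$ for the resulting classes of $n$-bit functions. Thus $\mathcal F^{\rm add}_{D,H}\subseteq\mathcal F_{D,H}$.

**Normal form.** Let $d_1,\dots,d_H$ be affine functions that are positive on the cube. Let $\mathcal R_D(d_1,\dots,d_H)$ be the span of the functions
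$$\frac{p(x)}{d_{h_1}(x)\cdots d_{h_D}(x)},\qquad \deg p\le D,\quad h_1,\dots,h_D\in[H].$$
Call an affine function *monotone* if its slopes are all nonnegative or all nonpositive. The next lemma is a routine extension of the normal form for linear readouts (Viswanathan et al., 2026, Theorem 1).

**Lemma 2.1 (Normal form).** *A function lies in $\mathcal F_{D,H}$ if and only if it is sign-represented by an element of some $\mathcal R_D(d_1,\dots,d_H)$. It lies in $\mathcal F^{\rm add}_{D,H}$ if and only if the $d_h$ can be taken monotone.*

*Proof.* A function of one bit is affine, so every head has affine numerators and a positive affine denominator $d_h$. Since $1=d_1/d_1$, we get $g(z(x))\in\mathcal R_D$. An additive head has weights $\omega_i\lambda^{x_i}$, so its denominator is monotone.

Conversely, every element of $\mathcal R_D$ is a polynomial of degree at most $D$ in the quantities $1/d_h$ and $x_i/d_h$. It suffices to output these in separate coordinates. Write $d_h$ as its minimum on the cube plus nonnegative functions of single bits, and spread the minimum evenly over the positions. This defines positive weights with sum $d_h$. Joint values then produce any affine numerator.

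In the monotone case, first perturb each denominator so that its slopes are nonzero and of one sign. A small perturbation preserves the finitely many strict signs. For such a denominator $d=c_0+\sum_ic_ix_i$, put $\lambda=d(1,\dots,1)/c_0$, which is positive and differs from $1$. Put $\omega_i=c_i/(\lambda-1)>0$. Then $d=\sum_i\omega_i\lambda^{x_i}$. The additive values $ux_i+u_i$ give the numerator
$$\sum_i\omega_iu_i+\sum_i\omega_i\big(\lambda u+(\lambda-1)u_i\big)x_i .$$
This vanishes identically only if $u=u_1=\dots=u_n=0$. By dimension, every affine numerator is obtained. □

It follows that both classes grow with $D$ and $H$, and are closed under fixing variables and adding dummy variables. Also, $\mathcal F_{D,1}=\mathcal F^{\rm add}_{D,1}$ consists of the functions of threshold degree at most $D$.

**Inseparable sets.** Two finite sets $U,V\subset\mathbb R^K$ are *$L$-inseparable* if they carry probability distributions under which every polynomial of degree at most $L$ has the same expectation. Apply the separating hyperplane theorem to the convex hulls of their moment vectors. It shows that nonempty $U,V$ fail to be $L$-inseparable exactly when some polynomial of degree at most $L$ is positive on $U$ and negative on $V$.

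## 3 THE EXCHANGE LAW

**Theorem 1 (Exchange law).** *Let $D,H,E,K$ be positive integers.*

*(i) If $E\ge D\max\{1,H-K+1\}$, then $\mathcal F_{D,H}\subseteq\mathcal F_{E,K}$ and $\mathcal F^{\rm add}_{D,H}\subseteq\mathcal F^{\rm add}_{E,K}$ for every $n$.*

*(ii) Otherwise, for every $n$ exceeding a fixed polynomial in $D,H,K$, an explicit $n$-bit function lies in $\mathcal F^{\rm add}_{D,H}\setminus\mathcal F_{E,K}$.*

*Proof.* (i) For $K\ge H$ this follows because the classes grow with both parameters. Otherwise put $j=H-K$, and multiply a sign-representation in $\mathcal R_D(d_1,\dots,d_H)$ by the positive function
$$\big(d_{K+1}\cdots d_H/d_1^{\,j}\big)^D.$$
Consider a term $p/(d_{h_1}\cdots d_{h_D})$ in which $s$ of the indices exceed $K$. Those $s$ factors cancel. What remains is a polynomial of degree at most $D(j+1)-s$ over a product of $D(j+1)-s$ of the forms $d_1,\dots,d_K$. Multiplying above and below by $d_1^s$ places it in $\mathcal R_{D(j+1)}(d_1,\dots,d_K)$. The surviving denominators are unchanged, so Lemma 2.1 gives both inclusions.

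(ii) For $K\le H$, use Theorem 3 below. For $K>H$ we have $E<D$, and we use Theorem 4 with the least $N>2DK\log_2(8eDK)$. In either case, pad with dummy variables. □

**Corollary 3.1 (Equal products).** *If $DH=EK$ and $2\le K<H$, then $\mathcal F_{D,H}$ and $\mathcal F_{E,K}$ are incomparable for all sufficiently large $n$.*

*Proof.* Since $E>D$, we have $\mathcal F_{E,K}\not\subseteq\mathcal F_{D,H}$. The other inclusion would require $H/K\ge H-K+1$, that is, $(K-1)(H-K)\le0$. □

*Remark 3.2.* Positional information is essential to part (ii). Without it a layer computes only symmetric functions, and the characterization of Anonymous (2027) orders the classes by $DH$.

## 4 A LIFTING THEOREM

### 4.1 Preliminary facts

Let $f\in\mathcal F_{E,K}$. Multiply its normal form by $(d_1\cdots d_K)^E$ and make each numerator $p$ multilinear. Then $f$ is sign-represented by
$$\Pi(x)=\sum_{|I|\le E}\varphi_I(\ell(x))\prod_{i\in I}x_i,\qquad\deg\varphi_I\le EK,\tag{1}$$
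where $\ell:\mathbb R^n\to\mathbb R^K$ is the linear part of $(d_1,\dots,d_K)$. When $K=1$ the denominator cancels completely, and we take $\ell=0$.

We identify an assignment to some of the bits with the vector that is zero on the remaining bits.

**Lemma 4.1 (Parity obstruction).** *Suppose (1) sign-represents $f$, and let $L\ge EK$. Partition the bits into groups $G_0,\dots,G_q$ and fix an assignment $x^0$ to $G_0$. For $j\in[q]$, let $X_j^0,X_j^1$ be sets of assignments to $G_j$ whose images under $\ell$ are $L$-inseparable. If*
$$(-1)^{|\sigma|}f(x^0+x^1+\dots+x^q)$$
*has the same value for all $\sigma\in\{0,1\}^q$ and all $x^j\in X_j^{\sigma_j}$, then $q\le E$.*

*Proof.* Lift the matching distributions to $X_j^0$ and $X_j^1$. Let $\mathbb E_\sigma$ denote expectation when the $x^j\in X_j^{\sigma_j}$ are drawn independently from them. All terms of $\sum_\sigma(-1)^{|\sigma|}\mathbb E_\sigma\Pi$ are nonzero and have the same sign.

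If $q>E$, each set $I$ in (1) misses some $G_j$ with $j\ge1$. With the other groups fixed, the corresponding summand is a polynomial of degree at most $L$ in $\ell(x^j)$. Its expectation therefore does not depend on $\sigma_j$. So the alternating sum is zero, a contradiction. □

The next lemma supplies inseparable sets. It makes no assumption about the sizes or relative scales of the vectors. Sums and differences of sets are Minkowski sums and differences.

**Lemma 4.2 (Absorption).** *Let $K,L,\rho$ be positive integers, and let $(Y_i)$ be a finite family of nonempty finite subsets of $\mathbb R^K$. There is a set $S$ of at most $100K^3L^4(K+\rho)$ indices such that $Z=\sum_{i\in S}Y_i$ and $Z+u$ are $L$-inseparable for every*
$$u\in\rho\cdot\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\notin S}(Y_i-Y_i)\Big).$$

The proof is in Appendix A.

### 4.2 From bits to real vectors

Given positive integers $T,r,m$, put
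$$\rho=9r(m+1),\qquad P=100T^{12}(T+\rho)+1,\qquad B=2P(T+1).\tag{2}$$
An input of $n=rB(m+1)$ bits encodes a vector $\xi(x)\in(-B,B)^r$. Each coordinate is a sum of $B$ centered binary numbers:
$$\xi_c(x)=\sum_{l=1}^B\sum_{i=0}^m2^{-i}\big(x_{c,l,i}-\tfrac12\big),\qquad c\in[r].$$

We say that $f$ *contains a parity with edges* $v_1,\dots,v_q\in[-1,1]^r$ if the following holds for some base point $v_0\in[-1,1]^r$. The quantity $(-1)^{|\sigma|}f(x)$ has the same value for all $\sigma\in\{0,1\}^q$ and all $x$ with
$$\Big\|\xi(x)-v_0-\sum_j\sigma_jv_j\Big\|_\infty\le B2^{-m}.$$
The edges need not be distinct.

**Theorem 2 (Lifting).** *Let $f\in\mathcal F_{E,K}$ be a function of these $n$ bits, with $E,K\le T$. There is a subspace $\Lambda\subseteq\mathbb R^r$ of codimension at most $K$ with the following property: if $f$ contains a parity with $q\le T$ edges, all in $\Lambda$, then $q\le E$. If $K=1$, one may take $\Lambda=\mathbb R^r$.*

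*Proof.* Pair up the $B$ summands, and complement the bits of the second summand in each pair. Complementing bits preserves $\mathcal F_{E,K}$. The input now consists of $P(T+1)$ *registers*. Each register has one bit of each weight $\pm2^{-i}e_c$, for $0\le i\le m$ and $c\in[r]$, and $\xi(x)$ is the total weight of the bits equal to one. Group the registers into $P$ *pages* of $T+1$ registers each. Take $\ell$ from (1), and put $L=T^2$.

*Setting aside pages.* Call an assignment to a page *quiet* if its total weight has sup norm at most $2^{-m}$. Let $Y_i$ be the image under $\ell$ of the quiet assignments to page $i$. Note that $0\in Y_i$.

Apply Lemma 4.2 $T$ times, each time to the pages not yet chosen. This gives disjoint sets of pages $S_1,\dots,S_T$. By (2), some page $*$ is never chosen. Put $W=\operatorname{conv}(Y_*-Y_*)$, and write $\|u\|\le t$ to mean $u\in tW$. The set $W$ is symmetric and convex, so the triangle inequality holds. For every $j$,
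$$\sum_{i\in S_j}Y_i\ \text{ and }\ u+\sum_{i\in S_j}Y_i\ \text{ are $L$-inseparable whenever }\|u\|\le\rho.\tag{3}$$

*Approximate linearity on page $*$.* Every quiet assignment $y$ to this page has $\|\ell(y)\|\le1$. Fix $c$, and let $p_i$ be the image under $\ell$ of the bit of weight $+2^{-i}e_c$ in the page's first register. Define a linear map $A:\mathbb R^r\to\mathbb R^K$ by $Ae_c=p_0$, for each $c$.

Two bits of opposite weight form a quiet assignment. So the image of any bit of weight $-2^{-i}e_c$ is within distance $1$ of $-p_i$. In turn, the image of any bit of weight $+2^{-i}e_c$ is within distance $2$ of $p_i$.

One bit of weight $2^{-i}e_c$ and two bits of weight $-2^{-i-1}e_c$ also form a quiet assignment. Hence $\|p_i-2p_{i+1}\|\le3$. Since
$$p_{i+1}-2^{-i-1}p_0=\tfrac12(p_i-2^{-i}p_0)-\tfrac12(p_i-2p_{i+1}),$$
induction gives $\|p_i-2^{-i}p_0\|\le3$ for all $i$. Thus every bit of weight $w$ on this page has image within distance $5$ of $Aw$. Finally, a single bit of weight $2^{-m}e_c$ is quiet, so $\|p_m\|\le1$ and $\|2^{-m}Ae_c\|\le4$.

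Let $\Lambda=\ker A$, which is all of $\mathbb R^r$ when $\ell=0$. For $v\in[-1,1]^r$, let $\hat v$ be $v$ with each coordinate rounded toward zero to a multiple of $2^{-m}$. Any register can hold $\hat v$, using an assignment $y$ with at most $r(m+1)$ ones. If $v\in\Lambda$ and the register is on page $*$, then $A\hat v=A(\hat v-v)$, and so
$$\|\ell(y)\|\le5r(m+1)+4r\le\rho.\tag{4}$$

*The obstruction.* Consider a parity with base point $v_0$ and edges $v_1,\dots,v_q\in\Lambda$, where $q\le T$. Let $G_j$ consist of the pages in $S_j$ and register $j$ of page $*$. Let $X_j^0$ consist of all assignments in which those pages are quiet and the register's bits are zero. Define $X_j^1$ in the same way, with the register holding $\hat v_j$. By (3) and (4), their images under $\ell$ are $L$-inseparable.

Put $\hat v_0$ in register $T+1$ of page $*$, and set all remaining bits to zero. Every input associated with $\sigma$ then encodes a vector within $(P+T)2^{-m}\le B2^{-m}$ of $v_0+\sum_j\sigma_jv_j$. Lemma 4.1 gives $q\le E$. □

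## 5 MATCHING LOWER BOUNDS FOR SUMS OF FRACTIONS

Fix $D$ and $H$, and put $T=DH$ and $r=DH+H$. With $B$ as in (2), let $m$ be the least positive integer such that
$$B2^{-m}\le\kappa^{-6},\qquad\text{where }\kappa=(512T^2B^2)^H.$$
Since $B\kappa^6\le(2Tm)^{O(H)}$, we have $m=O(H\log(2T))$. The input length $n$ is therefore polynomial in $T$.

Write $\xi(x)=(a,b)$ with $a\in\mathbb R^{D\times H}$ and $b\in\mathbb R^H$. Define
$$F_i(a,b)=\sum_{h=1}^H\frac{a_{ih}}{B+b_h},\qquad
\mathrm{FRAC}_{D,H}(x)=\begin{cases}1&\text{if }\prod_{i=1}^DF_i(\xi(x))\ge0,\\-1&\text{otherwise.}\end{cases}$$

**Theorem 3 (Tightness of the exchange law).** *The function $\mathrm{FRAC}_{D,H}$ lies in $\mathcal F^{\rm add}_{D,H}$. For $1\le K\le H$, it lies in $\mathcal F_{E,K}$ if and only if $E\ge D(H-K+1)$. In particular, its threshold degree is $DH$.*

### 5.1 Sign changes along a line

Put $\delta=1/(4T)$.

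**Lemma 5.1 (Interpolation).** *Let $0\le p\le H-1$, and let $\beta\in[-1,1]^H$ have at least $p$ coordinates of absolute value $1$. There are $b\in[0,\frac14]^H$ and $a\in\mathbb R^{D\times H}$, with $\sum_h|a_{ih}|\le\kappa$ for all $i$, such that for $t=0,1,\dots,Dp$,*
$$|F_i(a,b+t\delta\beta)|\ge1\ \text{ for all }i,\qquad\operatorname{sign}\prod_iF_i(a,b+t\delta\beta)=(-1)^t.$$

*Proof.* Relabel $p+1$ of the indices as $0,\dots,p$, so that $|\beta_1|=\dots=|\beta_p|=1$. At all other indices, set $a_{ih}=b_h=0$. For $0\le h\le p$ put
$$b_h=\frac{p-h}{4H},\qquad\gamma_h=\frac{\delta\beta_h}{B+b_h}.$$
Then $|\gamma_h|T\le1/8$. For $h\ge1$,
$$|\gamma_h|-|\gamma_{h-1}|\ge\delta\Big(\frac1{B+b_h}-\frac1{B+b_{h-1}}\Big)\ge\frac1{64T^2B^2},$$
so any two of the $\gamma_h$ differ by at least this amount.

Split $\{\frac12,\frac32,\dots,Dp-\frac12\}$ into sets $\Theta_1,\dots,\Theta_D$ of size $p$. Partial fractions give
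$$\frac{\prod_{\theta\in\Theta_i}(\theta-t)}{\prod_{h=0}^p(1+\gamma_ht)}=\sum_{h=0}^p\frac{c_{ih}}{1+\gamma_ht},\qquad
c_{ih}=\frac{\prod_{\theta\in\Theta_i}(1+\gamma_h\theta)}{\prod_{h'\ne h}(\gamma_h-\gamma_{h'})}.\tag{5}$$
If $\gamma_0=0$, the identity holds by continuity. Set $a_{ih}=4^H(B+b_h)c_{ih}$. Then
$$\sum_h|a_{ih}|\le H\cdot4^H\cdot2B\cdot(128T^2B^2)^{H-1}\le\kappa.$$

Moreover, $F_i(a,b+t\delta\beta)$ is $4^H$ times the left side of (5). At an integer $t\in[0,Dp]$, its absolute value is at least $4^H2^{-p}2^{-p-1}\ge1$. In the product over $i$, exactly $t$ of the factors $\theta-t$ are negative. □

We also need a perturbation bound. Since $B\ge2$, for $b,b'\in[-1,1]^H$ we have
$$|F_i(a',b')-F_i(a,b)|\le H\|a'-a\|_\infty+\|b'-b\|_\infty\sum_h|a_{ih}|.\tag{6}$$
Here $\|\cdot\|_\infty$ is the largest absolute value of an entry. The points $b+t\delta\beta$ of Lemma 5.1 lie in $[-\frac14,\frac12]^H$, so (6) applies to all the perturbations below.

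### 5.2 The lower bound

*Proof of Theorem 3.* The denominators $B+b_h$ are positive monotone affine functions of $x$. For small $\eta>0$, the function $\eta+\prod_iF_i$ lies in $\mathcal R_D$ and sign-represents $\mathrm{FRAC}_{D,H}$. Lemma 2.1 and Theorem 1(i) give the upper bounds.

Now put $q=D(H-K+1)\le T$, and suppose that $\mathrm{FRAC}_{D,H}\in\mathcal F_{E,K}$ with $E<q$. Take $\Lambda$ from Theorem 2. We obtain a contradiction by finding a parity with $q$ edges in $\Lambda$. Write vectors of $\mathbb R^r$ as $(\alpha,\beta)$, in the same format as $(a,b)$. We distinguish whether the numerators can move within $\Lambda$ without large changes to the denominators.

*Case 1: for every $\alpha$ with $\|\alpha\|_\infty\le\kappa^{-2}$, there is $\beta\in[-1,1]^H$ with $(\alpha,\beta)\in\Lambda$.* This case always holds when $K=1$.

Put $p=H-K$. The subspace $\{\beta:(0,\beta)\in\Lambda\}$ has dimension at least $p$. A vertex $\beta$ of its intersection with $[-1,1]^H$ therefore has at least $p$ coordinates of absolute value $1$. Take $a,b$ from Lemma 5.1.

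For $i\in[D]$, let $\alpha^{(i)}$ agree with $2\kappa^{-5}a$ in row $i$ and vanish elsewhere. Then $\|\alpha^{(i)}\|_\infty\le2\kappa^{-4}$. By the case assumption and scaling, there is $\beta^{(i)}$ with $(\alpha^{(i)},\beta^{(i)})\in\Lambda$ and $\|\beta^{(i)}\|_\infty\le2\kappa^{-2}$.

Use the base point $(-\kappa^{-5}a,b)$. As edges, take $Dp$ copies of $(0,\delta\beta)$ and the $D$ vectors $(\alpha^{(i)},\beta^{(i)})$. This makes $q$ edges.

Suppose $\sigma$ selects $t$ edges of the first kind and the edges of the second kind indexed by $I\subseteq[D]$. Let $\tilde a$ agree with $\kappa^{-5}a$ on the rows in $I$, and with $-\kappa^{-5}a$ on the other rows. Any $(a',b')$ within $\kappa^{-6}$ of the selected point satisfies
$$\|a'-\tilde a\|_\infty\le\kappa^{-6},\qquad\|b'-(b+t\delta\beta)\|_\infty\le3T\kappa^{-2}.$$
By (6), $F_i(a',b')$ differs from $F_i(\tilde a,b+t\delta\beta)$ by at most
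$$H\kappa^{-6}+3T\kappa^{-2}\cdot\kappa^{-4}<\kappa^{-5}\le|F_i(\tilde a,b+t\delta\beta)|.$$
Hence $\prod_iF_i(a',b')$ has sign $(-1)^{t+D-|I|}=(-1)^D(-1)^{|\sigma|}$. This is the required parity.

*Case 2: some $\alpha^*$ with $\|\alpha^*\|_\infty\le\kappa^{-2}$ admits no such $\beta$.* Then $K\ge2$, so $p=H-K+1$ is at most $H-1$. The subspace
$$V=\{(s,\beta)\in\mathbb R\times\mathbb R^H:(s\alpha^*,\beta)\in\Lambda\}$$
has dimension at least $p$. If $(s,\beta)\in V$ and $\|\beta\|_\infty\le1$, then $|s|<1$. Otherwise $(\alpha^*,\beta/s)\in\Lambda$ would contradict the choice of $\alpha^*$.

The constraints $|\beta_h|\le1$ thus cut out a bounded polytope in $V$. A vertex gives $(\alpha,\beta)\in\Lambda$ with $\|\alpha\|_\infty\le\kappa^{-2}$, where $\beta\in[-1,1]^H$ has at least $p$ coordinates of absolute value $1$.

Take $a,b$ from Lemma 5.1. Use the base point $(a/\kappa,b)$ and $q=Dp$ copies of the edge $\delta(\alpha,\beta)$. If $|\sigma|=t$, any $(a',b')$ within $\kappa^{-6}$ of the selected point satisfies
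$$\|a'-a/\kappa\|_\infty\le\kappa^{-2},\qquad\|b'-(b+t\delta\beta)\|_\infty\le\kappa^{-6}.$$
By (6), $F_i(a',b')$ differs from $F_i(a/\kappa,b+t\delta\beta)$ by at most $H\kappa^{-2}+\kappa^{-6}<\kappa^{-1}$, so the two have the same sign. Hence $\prod_iF_i(a',b')$ has sign $(-1)^{|\sigma|}$, and we again have the required parity.

The claim about threshold degree is the case $K=1$. □

**Corollary 5.2 (Additive law).** *For all positive integers $T,D,H$, the function $\mathrm{FRAC}_{1,T}$ has threshold degree $T$, and $H$ heads with a degree-$D$ readout compute it if and only if*
$$D+H\ge T+1.$$
*This holds for both additive and joint embeddings.*

*Proof.* For $H\le T$, apply Theorem 3 and Theorem 1(i). For $H>T$, the inequality holds and a linear readout suffices. □

*Remark 5.3.* With $D=H$, parity on $T$ bits needs both resources to be about $\sqrt T$, while $\mathrm{FRAC}_{1,T}$ needs both to be about $T/2$. Our proof uses the redundancy of the encoding, and we have not optimized the polynomial input length. We do not know whether the same law holds when each numerator and denominator is a single binary number.

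## 6 A HIERARCHY IN THE READOUT DEGREE

It remains to show that extra heads cannot replace degree. Let $D\ge2$ and $N\ge1$. Take $n=2D(2N-1)$ bits $x_{ij},y_{ij}$, with rows $i\in[D]$ and columns $j\in[2N-1]$. Put $s_{ij}=x_{ij}-y_{ij}$ and define
$$\mathrm{SP}_{D,N}=\operatorname{sign}\Big(\frac12+\sum_j\prod_{i=1}^Ds_{ij}\Big).$$

We use the theorem of Warren (1968): $M\ge K$ polynomials of degree at most $L$ in $K$ real variables realize at most $(4eLM/K)^K$ sign patterns in $\{-1,1\}^M$.

**Theorem 4 (Degree hierarchy).** *The function $\mathrm{SP}_{D,N}$ lies in $\mathcal F^{\rm add}_{D,1}$ and in $\mathcal F_{D-1,2N}$. If it lies in $\mathcal F_{D-1,K}$, then $N\le2DK\log_2(8eDK)$. Hence it requires $\Omega(n/(D^2\log n))$ heads at readout degree $D-1$.*

*Proof.* The first inclusion holds because the threshold degree is at most $D$. For the second, use the $2N$ denominators $1$ and $1+\eta s_{1j}$. The function
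$$\frac1\eta\Big(1-\frac1{1+\eta s_{1j}}\Big)\prod_{i\ge2}s_{ij}$$
lies in $\mathcal R_{D-1}$ and tends to $\prod_is_{ij}$ as $\eta\to0$. Sum over $j$, add $\frac12$, and take $\eta$ small.

For the lower bound, take $\ell$ from (1) and put $L=DK$. Fix a row $i$ and a set $S$ of $N$ columns. Consider the $2^N$ assignments to row $i$ that have $s_{ij}=\pm1$ for $j\in S$ and all other bits zero. Each $j\in S$ splits them into two halves according to $s_{ij}$. Call $j$ *exposed* for $(i,S)$ if the images of these halves under $\ell$ are not $L$-inseparable.

If $M$ columns are exposed, their separating polynomials realize all $2^M$ sign patterns. When $t=M/K\ge1$, Warren's theorem gives $2^t\le4eLt\le8eL\,2^{t/2}$. So in all cases $M\le2K\log_2(8eL)$.

Choose a column $j$ uniformly at random, and split the other columns uniformly into sets $J',J''$ of size $N-1$. Put $S_1=\{j\}\cup J'$ and $S_i=\{j\}\cup J''$ for $i\ge2$. Conditioned on $S_i$, the column $j$ is uniform in $S_i$. If $N>2DK\log_2(8eL)$, a union bound gives an outcome in which $j$ is exposed for none of the pairs $(i,S_i)$.

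On the corresponding assignments, every column other than $j$ has $s$-value zero in row $1$ or row $2$. The function therefore equals $\prod_is_{ij}$. Lemma 4.1, with the rows as groups, gives $D\le D-1$, a contradiction. □

**Corollary 6.1 (Explicit witnesses).** *Let $D\ge1$, $H\ge2$ and $N>2DH^2\log_2(8eDH^2)$. Then $\mathrm{SP}_{DH,N}$ has threshold degree exactly $DH$ and lies outside $\mathcal F_{DH-1,H}$, hence outside $\mathcal F_{D,H}$.*

*Proof.* Apply Theorem 4 with degree $DH$ and $K=H$. Both $\mathcal F_{DH-1,1}$ and $\mathcal F_{D,H}$ are contained in $\mathcal F_{DH-1,H}$. □

*Remark 6.2 (Inner product).* Anonymous (2027) also asks whether $DH\ge n$ suffices for inner product modulo two on $2n$ bits. A standard rank argument shows that it does not.

Write each denominator as $u_h(x)+w_h(y)$. Every term of the cleared polynomial is a multiple of $u(x)^\alpha x^I\,w(y)^\beta y^J$, where $\alpha,\beta\in\{0,\dots,D\}^H$ and $|I|+|J|\le D$. Group the terms with $|I|\le D/2$ by $(\alpha,I)$, and the rest by $(\beta,J)$. As a matrix indexed by $(x,y)$, the polynomial then has rank at most $2(D+1)^H\sum_{i\le D/2}\binom ni$.

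Every matrix with sign pattern $(-1)^{x\cdot y}$ has rank at least $2^{n/2}$ (Forster, 2002). For $D\le n/5$ the binomial sum is at most $2^{0.47n}$, so $H\log_2(D+1)\ge0.03n-1$. At $D=\lfloor n/5\rfloor$, where the product law predicts a constant number of heads, $\Omega(n/\log n)$ are needed.

## 7 RELATED WORK

**Heads and readout degree.** Kozachinskiy et al. (2026) and Hsu (2026) use the rational form of an attention head to prove lower bounds for parity. The product law for symmetric functions appears in Hsu & Xu (2026) and Anonymous (2027), and the latter extends it to symmetric juntas. Their lower bound is the case $K=1$ of Theorem 1(i), and Lemma 5.1 is a quantitative version of their partial-fraction construction. The counting argument of Anonymous (2027) yields non-explicit separations between readout degrees that are sufficiently far apart. When $E\ge D$ and $K\ge2$, the only necessary condition for $\mathcal F_{D,H}\subseteq\mathcal F_{E,K}$ that we know of in earlier work is $EK\ge DH$.

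**Linear readouts.** Rajaraman et al. (2026) prove the strict head hierarchy at $D=1$, and show that almost all functions need $\Omega(2^n/n^2)$ heads. Lemma 4.1 adapts their alternating-sum argument. In our version the denominators are neutralized by moment matching and do not count toward the degree. Viswanathan et al. (2026) give a ten-bit function of threshold degree two that needs at least three additive heads with a linear readout.

**Moment matching and discretization.** Duality between sign-representation and matching distributions is standard (Aspnes et al., 1994). Sherstov (2009) uses moment matching to reduce questions about halfspaces to univariate approximation. Our setting differs in that the $K$ linear forms are chosen adversarially after the target is fixed. The proof of Lemma 4.2 uses the barycentric spanners of Awerbuch & Kleinberg (2008). Its removal of large vectors first resembles the critical-index method of Servedio (2007). Comparing discrete and continuous maxima through Markov's inequality goes back to Ehlich & Zeller (1964).

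## REFERENCES

Anonymous. Threshold degree and the head complexity of single-layer attention. Under review at ICLR, 2027.

James Aspnes, Richard Beigel, Merrick Furst, and Steven Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Daniel Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

Daniel Hsu and Mingyue Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

Alexander Kozachinskiy, Tomasz Steifer, and Przemysław Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

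Rajmohan Rajaraman, Ravi Sundaram, and Amanuel Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

Rocco A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

Alexander A. Sherstov. The intersection of two halfspaces has high threshold degree. arXiv:0910.1862, 2009.

Ross M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

Karthik Viswanathan, Plamen Dimitrov, Stefano Rocca, and Sarayu Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

## A PROOF OF THE ABSORPTION LEMMA

We use two classical facts.

- *Markov's inequality.* A univariate polynomial $\psi$ of degree at most $L$ satisfies $|\psi'(0)|\le2L^2\max_{[0,1]}|\psi|$.
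- *The Shapley–Folkman lemma* (Starr, 1969). Every point of $\sum_i\operatorname{conv}Y_i\subset\mathbb R^K$ can be written as $\sum_iy_i$, with $y_i\in\operatorname{conv}Y_i$ for all $i$ and $y_i\in Y_i$ for all but at most $K$ indices.

*Proof of Lemma 4.2.* Put $J=16KL^2(K+\rho)$ and $N=L^2+6KL^2J$.

*Step 1: choosing $S$.* We choose indices in $N$ rounds. In round $j$, consider all vectors in the sets $Y_i-Y_i$ whose indices have not yet been chosen. Let $W_j$ be the convex hull of these vectors and $0$. Among these vectors, take a basis of their span that has maximum volume, and choose at most $K$ indices that supply it. Let $Z_j$ be the sum of the sets chosen in this round, with $Z_j=\{0\}$ if there are none.

Let $S$ consist of all chosen indices, and define $W_{N+1}$ from the remaining ones. Then $|S|\le KN\le100K^3L^4(K+\rho)$ and $Z=Z_1+\dots+Z_N$. The sets $W_1\supseteq\dots\supseteq W_{N+1}$ are symmetric and convex.

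By Cramer's rule and maximality, every $w\in W_j$ is a combination of the round-$j$ basis with coefficients in $[-1,1]$. This has two consequences.

(a) $W_j\subseteq K\operatorname{conv}(Z_j-Z_j)$.

(b) Fix $z_j\in Z_j$. Every $w\in W_j$ is a linear combination of vectors $w'\in W_j$ satisfying $z_j+w'\in Z_j$, with coefficients of total absolute value at most $2K$.

To see (b), write $z_j=\sum_iy_i$, and split each basis vector $y-y'\in Y_i-Y_i$ as $(y-y_i)-(y'-y_i)$.

Next define the partly convexified sums
$$C_j=Z_1+\dots+Z_j+\operatorname{conv}Z_{j+1}+\dots+\operatorname{conv}Z_N .$$
They decrease with $j$, and $C_N=Z$. Apply the Shapley–Folkman lemma to the sets $Y_i$ chosen after round $j$, and replace each exceptional summand by a point of its $Y_i$. This gives

(c) $C_j\subseteq Z+KW_{j+1}$.

Now suppose that $u\in\rho W_{N+1}$, and that a polynomial $\varphi$ of degree at most $L$ is positive on $Z$ and negative on $Z+u$. Normalize so that $\max_Z\varphi=1$, and put $\mu_j=\max_{C_j}|\varphi|$.

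*Step 2: an exponential bound on $\mu_{L^2}$.* Put $\Gamma_{L+1}=1$. For $1\le s\le L$, let $\Gamma_s$ be the maximum of $1$ and all the quantities
$$|\partial_{w_1}\cdots\partial_{w_t}\varphi(z)|,\qquad t\ge s,\quad z\in Z,\quad w_1,\dots,w_t\in W_{(L-s+1)L+1}.$$
We claim that $\Gamma_s\le(10K)^L\Gamma_{s+1}$. Derivatives of order $t>s$ are already bounded by $\Gamma_{s+1}$, so consider $t=s$.

Fix $z=\sum_jz_j$ with $z_j\in Z_j$, and put $k=(L-s)L$. For $i\in[s]$, let $w'_i\in W_{k+i}$ satisfy $z_{k+i}+w'_i\in Z_{k+i}$. These vectors belong to different rounds, so all $2^s$ points $z+\sum_{i\in I}w'_i$ lie in $Z$. The alternating sum of $\varphi$ over these points has absolute value at most $2^s$. Up to sign, it equals
$$\int_{[0,1]^s}\partial_{w'_1}\cdots\partial_{w'_s}\varphi\Big(z+\sum_i\tau_iw'_i\Big)\,d\tau .$$
We have $\sum_i\tau_iw'_i\in sW_{k+1}$. By Taylor expansion at $z$, the integrand differs from its value at $\tau=0$ by at most $e^s\Gamma_{s+1}$. Therefore
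$$|\partial_{w'_1}\cdots\partial_{w'_s}\varphi(z)|\le2^s+e^s\Gamma_{s+1}\le5^s\Gamma_{s+1}.$$

Given arbitrary $w_1,\dots,w_s\in W_{k+L+1}$, expand $w_i$ by (b) in round $k+i$. Multilinearity costs a factor of at most $(2K)^s$, which proves the claim.

Thus $\Gamma_1\le(10K)^{L^2}$. By (c) and another Taylor expansion,
$$\mu_{L^2}\le e^K(10K)^{L^2}\le2^{6KL^2}.$$

*Step 3: a window of slow decay.* We have $\mu_N=1$, and there are $6KL^2$ consecutive windows of length $J$ between $L^2$ and $N$. So some $j\le N-J$ satisfies
$$\mu_j\le2\mu_{j+J}.$$
Put $W=W_{j+J+1}$ and $C=\operatorname{conv}Z_{j+1}+\dots+\operatorname{conv}Z_N$. Applying (a) in rounds $j+1,\dots,j+J$ gives $(J/K)W\subseteq C-C$. By the choice of $J$,
$$(K+\rho)W\subseteq\frac1{16L^2}(C-C).\tag{7}$$

The set $C_j$ is a union of translates of the convex set $C$. If $z,y,y'$ lie in one translate, then $\partial_{y-y'}=\partial_{y-z}-\partial_{y'-z}$, and we may apply Markov's inequality on the two segments starting at $z$. Hence every polynomial $\psi$ of degree at most $L$ satisfies
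$$\max_{C_j}|\partial_w\psi|\le4L^2\max_{C_j}|\psi|\qquad\text{for }w\in C-C.$$
Iterating and using (7), we get $\max_{C_j}|\partial_w^t\varphi|\le4^{-t}\mu_j$ for $w\in(K+\rho)W$. For such $w$ and all $z\in C_j$, it follows that
$$|\varphi(z+w)-\varphi(z)|\le(e^{1/4}-1)\mu_j<\mu_{j+J}.\tag{8}$$

Choose $z\in C_{j+J}\subseteq C_j$ with $|\varphi(z)|=\mu_{j+J}$. By (c), there is $z'\in Z$ with $z'-z\in KW$. Since $u\in\rho W$, inequality (8) shows that both $\varphi(z')$ and $\varphi(z'+u)$ have the sign of $\varphi(z)$. But the first is positive and the second is negative, a contradiction. □
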